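\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\title{Self-Equilibrating Networks: Exact Equilibrium Propagation\\ Without Symmetric Weights or an Energy Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equilibrium Propagation computes exact gradients when the forces in a network derive from an energy, which for neurons means symmetric weights.
We show that a local plasticity rule can take the place of this hypothesis.
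Consider a noisy network whose couplings exert non-reciprocal forces, and let each coupling pay with its own strength for the work that it does.
We prove that, from any initial condition and for any positive plasticity rates, the network converges to an exact Boltzmann distribution, whose energy we identify.
The gradient of the stationary cost with respect to a coupling is then given by the change that the nudge causes in that same coupling.
A second phase interrupted at time $t$ gives the exact gradient of the cost at horizon $t$.
No limit of slow plasticity is taken, and the forces never become conservative.
In the continuous Hopfield model the rule is the usual rate form of spike-timing dependent plasticity, with the sign reversed.
If it acts on the feedback synapses alone, the neurons have exactly the stationary distribution of the network with tied weights, even when the feedback weights have the wrong sign almost half of the time.
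The same rule yields the Backpropagation gradient in noisy feedforward networks of any depth.
We also bound the time needed to dissipate an initial asymmetry, independently of the size, depth and mixing time of the network.
\end{abstract}

\section{Introduction}

Equilibrium Propagation \citep{SB17} obtains the gradient of an objective function by comparing two equilibria of one circuit.
Its proof needs an energy function, and a network of neurons has a Hopfield energy only if the synapse from $i$ to $j$ equals the synapse from $j$ to $i$.
Scellier and Bengio singled this out as the main biological difficulty of their model.
They asked whether learning could itself produce the symmetry, or whether some other formulation could do without it.
Here we answer both questions for the stochastic version of their framework.
The answer uses three ingredients of their paper: its neuronal dynamics, its plasticity rule, and the Langevin noise of its appendix.
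We untie the weights, reverse the sign of the rule, and leave the rule on at all times.
The neurons alone then have no energy function, but neurons and synapses together have one.

In section \ref{sec:hopfield}, we treat the continuous Hopfield model.
Each synapse has its own plasticity rate and knows nothing about its reciprocal partner.
We compute the joint stationary distribution of neurons and weights, and show that it is reached from every initial condition.
The neurons follow a Boltzmann distribution, and the differences $W_{ij}-W_{ji}$ are centered Gaussian variables independent of the neurons.
Symmetry therefore arises on average. The fluctuations around it can be arbitrarily large, and they put no bias in the gradient.

In section \ref{sec:framework}, we drop the Hopfield structure.
The couplings exert arbitrary analytic force fields, subject to a growth condition, and they need not come in pairs.
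Our main results are that every such network turns itself into an energy-based model (Theorem \ref{thm:general}), and that each coupling can read its exact gradient from its own response to the nudge (Theorem \ref{thm:gradient}).

In section \ref{sec:related}, we compare these results with earlier work.
With fixed asymmetric weights, Equilibrium Propagation is biased \citep{VF18,LZ24}.
The bias can be reduced by making the asymmetry small \citep{KP94,LZ24}, and \citet{SAL25} proposed noise and anti-Hebbian spike timing as a way to reduce asymmetry.
It can be removed by adding, in the second phase, a force computed from the asymmetry \citep{Scurria26}.
Our gradient is exact although the asymmetry is neither small nor known to any part of the network.

Finally, in section \ref{sec:speed} we give a finite-time bound on the asymmetry.
The theorems are proved in the appendices.

\section{The Continuous Hopfield Model with Untied Weights}
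\label{sec:hopfield}

\subsection{The Neuronal Dynamics}

The state $s\in\R^n$ consists of the hidden units and the output units $y$.
The units are the vertices of an arbitrary simple graph.
Each edge $\{i,j\}$ carries two unrelated weights: $W_{ij}$ from $j$ to $i$, and $W_{ji}$ from $i$ to $j$.
The drive from the clamped inputs is included in the bias $b_i$.
The activation function $\rho:\R\to(0,1)$ is smooth, with $\rho'>0$ and with $\rho'$ and $\rho''$ bounded. The logistic sigmoid is an example.
We abbreviate $\rho_i:=\rho(s_i)$ and $\rho'_i:=\rho'(s_i)$.

Given a target $\mathrm y$, the cost is $C:=\frac12\norm{y-\mathrm y}^2$, and $\beta\ge0$ is the influence parameter.
The neurons follow
\begin{equation}
\label{eq:neurons}
ds_i=f_i\,dt+\sqrt{2T}\,dB_i,\qquad
f_i:=\rho'_i\Big(\sum_j W_{ij}\rho_j+b_i\Big)-s_i-\beta\frac{\partial C}{\partial s_i},
\end{equation}
where $B$ is a standard Brownian motion and $T>0$ is the temperature.
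For fixed symmetric $W$, this is the Langevin dynamics of \citet[Appendix C]{SB17}.
For asymmetric $W$, the force $f$ is not a gradient.

\subsection{The Synaptic Dynamics}

Scellier and Bengio relate their algorithm to spike-timing dependent plasticity (STDP) through a rule studied by \citet{XS00}, in which the weight change is the presynaptic rate times the change of the postsynaptic rate.
They use it with tied weights, with the Hebbian sign, and in the second phase only.
We use it untied and in both phases:
\begin{equation}
\label{eq:stdp}
dW_{ij}=-\eta_{ij}\,\rho(s_j)\circ d\rho(s_i).
\end{equation}
The symbol $\circ$ denotes the Stratonovich differential, which obeys the ordinary chain rule.
The rates $\eta_{ij}$ are real constants, and a positive rate is anti-Hebbian.
We assume neither that they are small nor that $\eta_{ij}=\eta_{ji}$.

\subsection{A Hidden Energy Function}

For an edge $e=\{i,j\}$ with $i<j$, let $\sigma_e:=\eta_{ij}+\eta_{ji}$ and suppose that $\sigma_e\ne0$. Define
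\begin{equation}
\label{eq:coords}
a_e:=W_{ij}-W_{ji},\qquad
\kappa_e:=\frac{\eta_{ij}\eta_{ji}}{\sigma_e},\qquad
\theta_e:=\frac{\eta_{ji}W_{ij}+\eta_{ij}W_{ji}}{\sigma_e}+\kappa_e\rho_i\rho_j .
\end{equation}
By Eq.~\ref{eq:stdp} and the product rule, $d\theta_e=0$.
Thus $\theta$ is stored in the network and survives the noise, the nudge and any change of input.
We call $a_e$ the \emph{asymmetry} of the edge, and we set
\begin{equation}
\label{eq:F-hopfield}
F(\theta,\beta,s):=\frac12\sum_i s_i^2-\sum_{e=\{i,j\}}\theta_e\rho_i\rho_j-\sum_i b_i\rho_i
+\frac12\sum_{e=\{i,j\}}\kappa_e(\rho_i\rho_j)^2+\beta C .
\end{equation}

\begin{theo}[Hopfield version]
\label{thm:hopfield}
Start Eq.~\ref{eq:neurons} and Eq.~\ref{eq:stdp} from any state and any weights, with all $\sigma_e\neq0$.
\begin{enumerate}
\item[(a)] If $\sigma_e>0$ for every edge, the law of $(s,a)$ converges in total variation to
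\begin{equation}
\label{eq:pi-hopfield}
\pi(s,a)\propto e^{-F(\theta,\beta,s)/T}\prod_e e^{-a_e^2/(2T\sigma_e)},
\end{equation}
and the dynamics satisfies detailed balance with respect to $\pi$.
\item[(b)] If $\sigma_e<0$ for some edge, then $\max_e|a_e|\to\infty$ in probability.
\end{enumerate}
\end{theo}

On an edge with $\sigma_e=0$, the quantity $a_e+\eta_{ij}\rho_i\rho_j$ is constant, so the initial asymmetry is never forgotten.
What matters is therefore the sign of the sum of the two rates.
One synapse of a pair may be Hebbian, provided that the other is more strongly anti-Hebbian.

Suppose that only the feedback synapses are plastic, with rate $\eta>0$.
Then $\kappa_e=0$, $\theta_e$ is the forward weight, and Eq.~\ref{eq:F-hopfield} is precisely the total energy of \citet{SB17}.
The neurons have the same stationary distribution as if the weights were tied.
Yet each feedback weight is Gaussian with mean $\theta_e$ and variance $T\eta$, and $\eta$ can be as large as we like.

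\subsection{Free Phase, Weakly Clamped Phase and Learning}

Let $\E^\beta$ denote expectation under Eq.~\ref{eq:pi-hopfield}, and let $J:=\E^0[C]$.
For a Boltzmann distribution with total energy $F=E+\beta C$, the stochastic theorem of \citet{SB17} states that
\begin{equation}
\label{eq:SB}
\frac{\partial J}{\partial\theta}=\lim_{\beta\to0}\frac1\beta\left(\E^\beta\Big[\frac{\partial F}{\partial\theta}\Big]-\E^0\Big[\frac{\partial F}{\partial\theta}\Big]\right).
\end{equation}
By Theorem \ref{thm:hopfield}(a), this formula applies to the untied network, with $\partial F/\partial\theta_e=-\rho_i\rho_j$.
The original contrastive rule thus remains exact.

When all the rates are positive, no separate contrastive rule is needed.
At the end of the weakly clamped phase, let each synapse return to the value that it had at the end of the free phase.
By Eq.~\ref{eq:coords}, this changes $\theta_e$ by
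\begin{equation}
\Delta\theta_e=\kappa_e\left(\rho(s_i^\beta)\rho(s_j^\beta)-\rho(s_i^0)\rho(s_j^0)\right),
\end{equation}
where $s^0$ and $s^\beta$ are the states at the ends of the two phases.
This is the Equilibrium Propagation update.
The network learns by keeping the synaptic changes of the first phase and discarding those of the second.

\section{A Learning Framework for Networks Without an Energy Function}
\label{sec:framework}

We now show that the pairwise form of the Hopfield model plays no role in these phenomena.

\subsection{Couplings That Pay for Their Work}

A network consists of a state $s\in\R^n$ and of couplings $w\in\R^N$.
Coupling $e$ exerts the force $w_e\alpha_e(s)$, where $\alpha_e:\R^n\to\R^n$ is a vector field.
A potential $U(s)$ describes the leak and the inputs, and $C(s)\ge0$ is the cost.
The data point enters only through $U$ and $C$.
Given rates $\eta_e>0$, the dynamics is
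\begin{align}
ds&=\Big(-\nabla U(s)-\beta\nabla C(s)+\sum_e w_e\alpha_e(s)\Big)dt+\sqrt{2T}\,dB, \label{eq:state}\\
dw_e&=-\eta_e\sum_i\alpha_{e,i}(s)\circ ds_i. \label{eq:rule}
\end{align}
A coupling only needs the displacement of the state along its own force field.
For the synapse from $j$ to $i$ we have $\alpha_e=\rho(s_j)\nabla\rho(s_i)$, and Eq.~\ref{eq:rule} is Eq.~\ref{eq:stdp}.

The rule has a mechanical meaning. The work done by coupling $e$ is
\begin{equation}
\sum_i w_e\alpha_{e,i}\circ ds_i=-d\Big(\frac{w_e^2}{2\eta_e}\Big).
\end{equation}
A fixed non-conservative force can do unlimited work around a closed loop.
Under Eq.~\ref{eq:rule} the work comes out of a finite reservoir, which can be counted as part of the energy.

We assume throughout this section that the $\alpha_e$ are real analytic, that $U$ and $C$ are smooth with at most polynomial growth, and that for some constant $K$
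\begin{equation}
\label{eq:growth}
U(s)\ge\frac{|s|^2}{K}-K,\qquad
|\Delta U|+|\Delta C|+\sum_e\left(|\alpha_e|^2+|\operatorname{div}\alpha_e|^2\right)\le K(1+|s|^2).
\end{equation}
Here $\Delta$ is the Laplacian. We assume no convexity and no relation between the different $\alpha_e$.

\subsection{The Total Energy Function}

Equip $\R^N$ with the inner product $\av{c,w}_\eta:=\sum_e c_ew_e/\eta_e$.
The values of the couplings for which the force happens to be conservative form a linear space,
\begin{equation}
\G:=\Big\{c\in\R^N:\ \sum_e c_e\alpha_e=\nabla\varphi_c\ \text{ for some function }\varphi_c\Big\}.
\end{equation}
Choose the potentials $\varphi_c$ linearly in $c$, and define $\Phi(s)\in\G$ by $\av{c,\Phi(s)}_\eta=\varphi_c(s)$ for all $c\in\G$.
Let $\Pi$ be the orthogonal projection on $\G$, and set
\begin{equation}
\label{eq:general-coords}
\theta:=\Pi w+\Phi(s)\in\G,\qquad a:=w-\Pi w\in\G^\perp .
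\end{equation}
For $c\in\G$, Eq.~\ref{eq:rule} gives $d\av{c,w}_\eta=-d\varphi_c(s)$. Hence $\theta$ is conserved, whatever $U$, $C$ and $\beta$ are.
We define the total energy
\begin{equation}
\label{eq:F-general}
F(\theta,\beta,s):=U(s)-\varphi_\theta(s)+\tfrac12\norm{\Phi(s)}_\eta^2+\beta C(s).
\end{equation}

\begin{theo}[General version]
\label{thm:general}
From every initial condition, the law of $(s,a)$ under Eq.~\ref{eq:state} and Eq.~\ref{eq:rule} converges in total variation to the distribution on $\R^n\times\G^\perp$ with density
\begin{equation}
\label{eq:pi-general}
\pi(s,a)\propto e^{-F(\theta,\beta,s)/T}\;e^{-\norm{a}_\eta^2/(2T)} .
\end{equation}
The dynamics satisfies detailed balance with respect to $\pi$.
Time averages of continuous $\pi$-integrable functions converge almost surely to their expectations under $\pi$.
\end{theo}

Unless all the $\alpha_e$ are gradients, $a\ne0$ almost surely under $\pi$.
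The instantaneous force is then non-conservative, even in the stationary regime.

In the Hopfield model with positive rates, $\G$ is the space of symmetric weights on the graph, and Eq.~\ref{eq:F-general} reduces to Eq.~\ref{eq:F-hopfield}.
Theorem \ref{thm:general} also covers neurons with different activation functions, untied interactions of higher order, and any mixture of one-way and two-way connections.

\subsection{The Learning Algorithm}

The objects $\G$, $\Phi$ and $F$ depend on the whole network, but the learning algorithm does not use them.
Fix the initial state and regard the limit distribution as a function of the initial couplings.
Write $\E^\beta$ for expectation under this distribution.
The objective function and its finite-$\beta$ counterpart are
\begin{equation}
J:=\E^0[C],\qquad L_\beta:=-\frac T\beta\ln\E^0\big[e^{-\beta C/T}\big].
\end{equation}
Thus $J$ is the long-run cost of the actual network, with its asymmetry and its plasticity.
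The derivative $\partial J/\partial w_e$ is the lasting effect on this cost of adding a small amount to the single coupling $w_e$.

We also consider the effect after a finite time.
Start from the stationary distribution of the free phase ($\beta=0$), add $\delta\in\R^N$ to the couplings, and let $J_t(\delta)$ be the expected cost after a further time $t$ of the free dynamics.

\begin{theo}[Gradient formula]
\label{thm:gradient}
The following hold for every coupling $e$ and all positive rates.
\begin{enumerate}
\item[(a)] For every $\beta>0$,
\begin{equation}
\label{eq:gradient}
\frac{\partial L_\beta}{\partial w_e}=\frac{\E^\beta[w_e]-\E^0[w_e]}{\beta\,\eta_e},
\qquad\text{and}\qquad
\frac{\partial J}{\partial w_e}=\lim_{\beta\to0}\frac{\E^\beta[w_e]-\E^0[w_e]}{\beta\,\eta_e}.
\end{equation}
\item[(b)] Start from the stationary distribution of the free phase, and let $w^\beta(t)$ be the couplings after a nudged phase of duration $t$. Then
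\begin{equation}
\label{eq:finite-time}
\frac{\partial J_t}{\partial\delta_e}(0)=\lim_{\beta\to0}\frac{\E\big[w_e^\beta(t)-w_e(0)\big]}{\beta\,\eta_e}.
\end{equation}
\end{enumerate}
\end{theo}

This leads to the following procedure for each data point, with a step size $\gamma>0$.
\begin{enumerate}
\item Run the free phase. Each coupling records its final value $w_e^0$.
\item Run the nudged phase, with the same dynamics and $\beta>0$. Each coupling reaches a value $w_e^\beta$.
\item Each coupling adds $-\gamma\,(w_e^\beta-w_e^0)$ to itself.
\end{enumerate}
When both phases reach their stationary distributions, the expected increment in step 3 is exactly $-\gamma\beta\eta_e\,\partial L_\beta/\partial w_e$.
The procedure is then stochastic gradient descent on $L_\beta$, which tends to $J$ as $\beta\to0$.
The choice $\gamma=1$ is the rule of section \ref{sec:hopfield}.
Parameters of $U$, such as biases and input weights, raise no symmetry problem and are trained with Eq.~\ref{eq:SB}.

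\subsection{Backpropagation with Arbitrary Initial Feedback Weights}

Consider a layered network with forward weights $W$ and logistic activations.
As in predictive coding \citep{WB17}, unit $k$ has an error $\epsilon_k:=s_k-\sum_jW_{kj}\rho_j$, the sum being over the previous layer.
Errors return to the hidden layers through separate feedback weights $V$:
\begin{equation}
\label{eq:pc}
ds_i=\Big(-\epsilon_i+\rho'_i\sum_kV_{ik}\epsilon_k-\beta\frac{\partial C}{\partial s_i}\Big)dt+\sqrt{2T}\,dB_i,
\qquad dV_{ik}=-\eta_{ik}\,\epsilon_k\circ d\rho_i .
\end{equation}
Here $k$ ranges over the layer after that of $i$, the rates are positive, and $C$ is the quadratic cost.

\begin{cor}
\label{cor:backprop}
For any depth and any initial $V$, the free phase of Eq.~\ref{eq:pc} converges to the law of the noisy forward pass $s_k=\sum_jW_{kj}\rho_j+\sqrt T\,\nu_k$, where the $\nu_k$ are independent standard Gaussian variables.
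As $\beta\to0$, the quantity $-\frac1\beta\E^\beta[\epsilon_k\rho_j]$ converges to the Backpropagation gradient $\partial C/\partial W_{kj}$ of this forward pass, averaged over $\nu$.
\end{cor}

\begin{proof}
Eq.~\ref{eq:pc} has the form of Eq.~\ref{eq:state} and Eq.~\ref{eq:rule}, with $U=\frac12\sum_k\epsilon_k^2$, $w_{ik}=V_{ik}-W_{ki}$ and $\alpha_{ik}=\epsilon_k\nabla\rho(s_i)$. Eq.~\ref{eq:growth} holds because $\rho$, $\rho'$ and $\rho''$ are bounded.
Let $v=\sum c_{ik}\alpha_{ik}$. For $k$ in the layer after $i$, we have $\partial_kv_i=c_{ik}\rho'_i$ and $\partial_iv_k=0$.
So $v$ is a gradient only if $c=0$. Hence $\G=\{0\}$ and $F=U+\beta C$.
The map $s\mapsto\epsilon$ is a triangular bijection with Jacobian $1$, so for $\beta=0$ the errors are independent centered Gaussian variables of variance $T$.
In particular $\E^0[\epsilon_k\rho_j]=0$.
Now apply Eq.~\ref{eq:SB} with $\partial F/\partial W_{kj}=-\epsilon_k\rho_j$, and differentiate $J$ under the expectation over $\nu$.
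\end{proof}

\section{Related Work}
\label{sec:related}

Table \ref{table} summarizes how the present result differs from other versions of Equilibrium Propagation.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
 & Forces & Added in the second phase & Gradient \\
\hline
\citet{SB17} & conservative & nudge & exact \\
\citet{VF18} & arbitrary & nudge & biased \\
\citet{LZ24} & asymmetry penalized & nudge & bias reduced \\
\citet{Scurria26} & arbitrary & nudge, Jacobian correction & exact \\
This work & arbitrary, plastic & nudge & exact \\
\hline
\end{tabular}
\caption{Gradients in the limit of a small nudge.}
\label{table}
\end{table}

\subsection{Link to Equilibrium Propagation for Non-Conservative Systems}

\citet{VF18} extended the algorithm to arbitrary vector fields, at the price of a bias.
\citet{LZ24} expressed this bias through the antisymmetric part of the Jacobian and reduced it with a homeostatic penalty.
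Symmetry of the Jacobian is also the condition that the general analysis of \citet{Bosch26} gives for real steady states.
Our theorems are consistent with these results, in which the couplings stay fixed during each phase.
\citet{Scurria26} obtain exact gradients for fixed non-conservative forces.
Their second phase adds a force proportional to the antisymmetric part of the Jacobian, so the system must have access to $W_{ij}-W_{ji}$.
Their method can train a network whose mean forces stay non-conservative, which ours cannot.
Ours needs no such access and uses one dynamics for both phases.

\subsection{Link to Learned Weight Symmetry}

The closest idea is the spike-based alignment learning of \citet{SAL25}, in which noise and a spike-timing rule with an anti-Hebbian component correct the asymmetry of reciprocal connections in spiking networks.
Noise is also used to learn feedback weights in layered networks by \citet{Akrout19} and \citet{Max24}.
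\citet{KP94} obtain symmetry from weight decay and identical updates of the two weights, and \citet{Burbank15} uses mirrored STDP rules for the same purpose.
In these approaches, the asymmetry that remains is an error to be made small.
To our knowledge, it had not been shown that a local rule can make the stationary distribution and the gradient exact at a fixed plasticity rate, while the asymmetry persists.

\subsection{Link to Statistical Physics and Other Gradient Formulas}

Eq.~\ref{eq:rule} resembles an adaptive thermostat \citep{JL11}, where an auxiliary variable absorbs an unknown source of heat and is Gaussian at equilibrium.
Diffusions that follow the gradient of a potential along a restricted set of directions are known to preserve its Gibbs measure; see for example \citet{BHT08}.
Our contribution is to recognize a non-reciprocal plastic network as such a diffusion, to determine its conserved quantities, and to derive the gradient formula.

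For conservative systems, the idea of letting the parameters move and reading the gradient from their response appears in \citet{Agnostic22}, and the free-energy interpretation of a finite nudge appears in \citet{Litman25}.
Eq.~\ref{eq:finite-time} rests on the fluctuation-dissipation theorem \citep{Kubo66}.
It is an analog, for non-reciprocal networks, of the step-by-step equivalence with recurrent Backpropagation proved for energy-based models by \citet{SB19} and \citet{Ernoult19}.

\section{How Fast Asymmetry Is Dissipated}
\label{sec:speed}

A Hopfield network can take a very long time to reach its Boltzmann distribution, even with tied weights.
The weights do not have to wait for this.

We return to the model of section \ref{sec:hopfield}, with $\theta$ fixed.
Eq.~\ref{eq:stdp} has little effect on saturated neurons, so we count the asymmetry of an edge $e=\{i,j\}$ while both its neurons lie in a given range $[-R,R]$:
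\begin{equation}
\Psi_e:=\min\left(|a_e|,a_e^2\right)\mathbf 1\left\{|s_i|\le R,\ |s_j|\le R\right\}.
\end{equation}
Let $D_t$ be the relative entropy of the law of $(s,a)$ at time $t$ with respect to Eq.~\ref{eq:pi-hopfield}, and let $d$ be the maximum degree of the graph.

\begin{theo}[Finite-time bound]
\label{thm:speed}
Suppose that $\eta_{ij}\ge0$, $\sigma_e>0$ and $\sum_j\eta_{ij}\le1$ for all $i,j,e$. Suppose that $T\le1$, that $\beta$ and the targets lie in $[0,1]$, and that $D_0<\infty$.
There is a constant $K$, depending only on $\rho$ and $R$, such that for all $t>0$
\begin{equation}
\label{eq:speed}
\frac1t\int_0^t\sum_e\E\left[\Psi_e(r)\right]dr\le K\left(\frac{d\cdot(D_0-D_t)}{t}+T\sum_e\sigma_e\right).
\end{equation}
\end{theo}

The last term is of the order of the equilibrium fluctuations.
For example, take $\beta=0$, a graph with $M$ edges and no isolated unit, $\sigma_e=\sigma$, and $|\theta_e|,|b_i|\le1$.
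Start with independent variables $s_i\sim\mathcal N(0,T)$ and $a_e\sim\mathcal N(A_e,T\sigma)$, where $|A_e|\le1$.
The oscillation of $F-\frac12|s|^2$ is at most $4M$, so $D_0\le M/(2T\sigma)+4M/T\le9M/(T\sigma)$.
The average of $\E[\Psi_e]$ over edges and over time is then at most
\begin{equation}
K\left(\frac{9d}{T\sigma t}+T\sigma\right).
\end{equation}
The time scale $d/(T\sigma)$ does not involve the number of neurons, the depth or the energy barriers.

This time need not be spent again for each data point.
Changing the input from $b$ to $b'$ at a given time raises $D_t$ by at most $\norm{b'-b}_1/T$, with no factor $1/\sigma$.
The bounds on the time integral can then be added over successive inputs.

\section{Discussion, Open Questions}

In a noisy network, the energy function needed by Equilibrium Propagation can be supplied by the plasticity of the couplings.
Several limitations remain.

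First, the network remembers only the conservative component $\theta$ of its couplings.
A one-way synapse between two neurons has mean zero at equilibrium, as Theorem \ref{thm:hopfield} shows with $W_{ji}=\eta_{ji}=0$.
So the weights need not be symmetric, but the wiring must allow reciprocal interactions if the network is to store anything.
If the force fields are slightly distorted, our theorems still hold, but $\G$ may become smaller.
It would be useful to quantify the resulting rate of forgetting.

Second, our results need $T>0$, and they concern expectations.
As in the original stochastic framework, the estimate from a single pair of samples is noisy when $\beta$ is small.
We give no rate for the convergence in Theorems \ref{thm:hopfield} and \ref{thm:general}, and we report no simulations.

Third, the model has no transmission delays and does not respect Dale's law.
On the other hand, STDP with reversed timing has been observed at distal dendritic synapses \citep{Letzkus06}, where cortical feedback tends to arrive.
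Theorem \ref{thm:hopfield} suggests a function for it, and a condition that could be tested: the two synapses of a reciprocal pair should be anti-Hebbian in total.

\appendix
\part*{Appendix}

\section{Proof of the Convergence to Equilibrium (Theorems \ref{thm:hopfield} and \ref{thm:general})}
\label{app:equilibrium}

Both theorems follow from a lemma on a process $z=(s,a)\in\R^n\times\R^m$.
Given smooth maps $\xi_i:\R^n\to\R^m$ and a smooth function $H(z)$, consider the vector fields and the dynamics
\begin{equation}
\label{eq:horizontal}
X_i:=\frac{\partial}{\partial s_i}+\xi_i(s)\cdot\frac{\partial}{\partial a},\qquad
ds_i=-X_iH\,dt+\sqrt{2T}\,dB_i,\qquad da=\sum_i\xi_i(s)\circ ds_i .
\end{equation}
The generator is $\cL=\sum_i\big(TX_i^2-(X_iH)X_i\big)$.
We write $P_t$ for the transition kernel and $\mu(dz):=e^{-H(z)/T}dz$.
The $X_i$ have zero divergence.

We say that the \emph{bracket condition} holds if the $X_i$ and their iterated Lie brackets span $\R^{n+m}$ at every point.
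We use three classical consequences of this condition.
\begin{itemize}
\item Distributional solutions of $\partial_tq=T\sum_iX_i^2q$, and of $\cL g=g$, are smooth \citep{Hormander67}.
\item Any two points are joined by a finite concatenation of integral curves of the $\pm X_i$ \citep{Chow39}.
\item If a smooth solution $q\ge0$ of the first equation vanishes at a point, it vanishes along the integral curves of the $X_i$ through that point \citep{Bony69}.
\end{itemize}

\begin{lem}
\label{lem:core}
Suppose that the bracket condition holds and that Eq.~\ref{eq:horizontal} does not explode from any starting point.
Then the measure $\mu(dz)P_t(z,dz')$ is symmetric in $(z,z')$, and $P_t(z,\cdot)$ is equivalent to Lebesgue measure for all $z$ and all $t>0$. Moreover, for every $z$:
\begin{enumerate}
\item[(a)] if $\mu$ is finite, $P_t(z,\cdot)$ converges in total variation to its normalization $\pi$;
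\item[(b)] if $\mu$ is infinite, $P_t(z,S)\to0$ for every set $S$ with $\mu(S)<\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: the process without drift.}
Let $\mathbb Q_z$ be the law on $[0,t]$ of Eq.~\ref{eq:horizontal} with $H=0$.
Then $s$ is a Brownian motion and $a_r=a_0+\int_0^r\sum_i\xi_i(s)\circ ds_i$, so there is no explosion.
The measure $\int\mathbb Q_z\,dz$ is invariant under the time reversal $r\mapsto t-r$.
Indeed, Brownian motion started from Lebesgue measure is invariant, and a Stratonovich integral changes sign when the path is reversed.
Given the path of $s$, the variable $a_t$ is a translate of $a_0$, so it is again Lebesgue distributed.

Under $\mathbb Q_z$, the law of $z_t$ solves $\partial_tq=T\sum_iX_i^2q$. It therefore has a smooth density for $t>0$.
If this density vanished at one point, the theorems of Bony and Chow would make it vanish on the whole time slice, which has mass $1$.
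So the density is positive.

\emph{Step 2: detailed balance.}
Let $\mathbb P_z$ be the law of Eq.~\ref{eq:horizontal} on $[0,t]$.
Apply Girsanov's theorem up to the exit time from a ball, and let the radius grow. Since neither process explodes,
\begin{equation}
\frac{d\mathbb P_z}{d\mathbb Q_z}=\exp\Big(-\frac1{2T}\int_0^t\sum_iX_iH\,ds_i-\frac1{4T}\int_0^t\sum_i(X_iH)^2dr\Big),
\end{equation}
where the first integral is an It\^o integral.
It\^o's formula gives $dH=\sum_iX_iH\,ds_i+T\sum_iX_i^2H\,dr$. Hence
\begin{equation}
e^{-H(z_0)/T}\,\frac{d\mathbb P_{z_0}}{d\mathbb Q_{z_0}}
=\exp\left(-\frac{H(z_0)+H(z_t)}{2T}-\int_0^t\sum_i\Big(\frac{(X_iH)^2}{4T}-\frac{X_i^2H}{2}\Big)dr\right).
\end{equation}
The right-hand side is positive and invariant under time reversal.
Together with Step 1, this proves the symmetry and the equivalence with Lebesgue measure.

\emph{Step 3: convergence.}
The $P_t$ are self-adjoint contractions of $L^2(\mu)$, and $P_1=P_{1/2}^2$ is non-negative.
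By the spectral theorem, $P_kg$ converges in $L^2(\mu)$ as $k\to\infty$ to a function $\bar g$ with $P_1\bar g=\bar g$. Then
\begin{equation}
\iint\big(\bar g(z)-\bar g(z')\big)^2\mu(dz)P_1(z,dz')=2\int\bar g\,(\bar g-P_1\bar g)\,d\mu=0 .
\end{equation}
By Step 2, $\bar g$ is constant almost everywhere. By contraction, $P_tg\to\bar g$ along real $t$ as well.

If $\mu$ is finite, then $\bar g=\int g\,d\pi$, and the convergence extends to $L^1(\pi)$ by density.
Write $P_1(z,\cdot)=h\pi$. By symmetry $P_{1+t}(z,\cdot)=(P_th)\pi$, and $P_th\to1$ in $L^1(\pi)$. This proves (a).

If $\mu$ is infinite, then $\bar g=0$.
Write $P_1(z,\cdot)=h\mu$. Then $P_{1+t}(z,S)=\int h\,P_t\mathbf 1_S\,d\mu$.
This tends to $0$, because $h$ is integrable and $P_t\mathbf 1_S$ is bounded by $1$ and tends to $0$ in measure. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hopfield}]
In It\^o form, the coefficients of Eq.~\ref{eq:neurons} and Eq.~\ref{eq:stdp} are locally Lipschitz and grow at most linearly in $(s,W)$. So there is no explosion.

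Since $\theta$ is constant, we may use $(s,a)$ as coordinates. For $e=\{i,j\}$ with $i<j$, Eq.~\ref{eq:coords} gives
\begin{equation}
\label{eq:inverse}
W_{ij}=\theta_e-\kappa_e\rho_i\rho_j+\frac{\eta_{ij}}{\sigma_e}a_e,\qquad
W_{ji}=\theta_e-\kappa_e\rho_i\rho_j-\frac{\eta_{ji}}{\sigma_e}a_e .
\end{equation}
Eq.~\ref{eq:stdp} is the equation for $a$ in Eq.~\ref{eq:horizontal}, with
\begin{equation}
\label{eq:Xa}
X_ia_e=-\eta_{ij}\rho'_i\rho_j,\qquad X_ja_e=\eta_{ji}\rho_i\rho'_j,\qquad X_ka_e=0\quad(k\notin e).
\end{equation}
Set $H:=F+\sum_ea_e^2/(2\sigma_e)$.
By Eq.~\ref{eq:inverse}, the contribution of the edge $e$ to $-X_iH$ is
\begin{equation}
(\theta_e-\kappa_e\rho_i\rho_j)\rho'_i\rho_j+\frac{a_e}{\sigma_e}\eta_{ij}\rho'_i\rho_j=\rho'_iW_{ij}\rho_j .
\end{equation}
Likewise its contribution to $-X_jH$ is $\rho'_jW_{ji}\rho_i$.
Hence $f_i=-X_iH$ for every $i$, and the network is an instance of Eq.~\ref{eq:horizontal}.
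From Eq.~\ref{eq:Xa},
\begin{equation}
\label{eq:bracket}
[X_i,X_j]=\sigma_e\,\rho'_i\rho'_j\,\frac{\partial}{\partial a_e},
\end{equation}
so the bracket condition holds.

The function $e^{-F/T}$ is integrable in $s$.
If all the $\sigma_e$ are positive, $\mu$ is finite and Lemma \ref{lem:core}(a) applies.
Otherwise $\mu$ is infinite, while $\{\max_e|a_e|\le A\}$ has finite measure for every $A$, and Lemma \ref{lem:core}(b) applies.
\end{proof}

For the general case we need a moment bound.

\begin{lem}
\label{lem:moments}
Suppose that for some constant $K$
\begin{equation}
\label{eq:H-growth}
1+|z|^2/K\le H(z)\le K(1+|z|)^K,\qquad \sum_iX_i^2H\le KH .
\end{equation}
Then Eq.~\ref{eq:horizontal} does not explode. If $g$ has polynomial growth, $P_t|g|$ is bounded by a polynomial in $|z|$ that depends only on $g$, $t$, $T$ and $K$.
\end{lem}

\begin{proof}
For an integer $k\ge1$, let $\widetilde H:=H+kT$. Then
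\begin{equation}
\cL\widetilde H^k=kT\widetilde H^{k-1}\sum_iX_i^2H-k\widetilde H^{k-2}\big(\widetilde H-(k-1)T\big)\sum_i(X_iH)^2\le kTK\,\widetilde H^k .
\end{equation}
So $e^{-kTKt}\widetilde H^k(z_t)$, stopped on leaving a ball, is a supermartingale.
Since $\widetilde H\to\infty$ at infinity, there is no explosion, and Fatou's lemma gives $P_t\widetilde H^k\le e^{kTKt}\widetilde H^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Use the coordinates $(s,a)\in\R^n\times\G^\perp$, so that $w=\theta-\Phi(s)+a$.
Let $v_i(s):=(\eta_e\alpha_{e,i}(s))_e\in\R^N$. For every $c\in\R^N$ we have
\begin{equation}
\label{eq:pairing}
\av{c,v_i}_\eta=\sum_ec_e\alpha_{e,i}.
\end{equation}
Taking $c\in\G$ shows that $\partial_i\Phi=\Pi v_i$.
Eq.~\ref{eq:rule} is the equation for $a$ in Eq.~\ref{eq:horizontal} with $\xi_i=-(v_i-\Pi v_i)$, and $X_iw=-v_i$. Set
\begin{equation}
\label{eq:H-general}
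H:=U+\beta C+\tfrac12\norm{w}_\eta^2=F+\tfrac12\norm{a}_\eta^2+\tfrac12\norm{\theta}_\eta^2 .
\end{equation}
By Eq.~\ref{eq:pairing}, $-X_iH=-\partial_i(U+\beta C)+\sum_ew_e\alpha_{e,i}$, which is the drift in Eq.~\ref{eq:state}. Differentiating again,
\begin{equation}
\label{eq:XXH}
\sum_iX_i^2H=\Delta(U+\beta C)-\sum_ew_e\operatorname{div}\alpha_e+\sum_e\eta_e|\alpha_e|^2 .
\end{equation}
By Eq.~\ref{eq:growth}, this is at most a constant times $1+|s|^2+|w|^2$, and $\Phi$ grows at most quadratically.
So Eq.~\ref{eq:H-growth} holds after adding a constant to $H$. Thus there is no explosion, and $\mu$ is finite.

We now check the bracket condition.
The iterated brackets include all the vertical fields $\partial^\lambda(\partial_i\xi_j-\partial_j\xi_i)\cdot\partial/\partial a$, where $\lambda$ is a multi-index.
Suppose that at some point $s^*$ all of these are orthogonal to a vector $c\in\G^\perp$.
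By Eq.~\ref{eq:pairing}, $\av{c,\xi_i}_\eta=-\sum_ec_e\alpha_{e,i}$.
So the curl of $\sum_ec_e\alpha_e$ vanishes at $s^*$ with all its derivatives.
By analyticity it vanishes on $\R^n$, and $\sum_ec_e\alpha_e$ is a gradient.
Then $c\in\G\cap\G^\perp$, so $c=0$.
The brackets therefore span $\G^\perp$, and together with the $X_i$ they span the whole space.

Lemma \ref{lem:core} now gives detailed balance and convergence.
The stationary process is ergodic, so by Birkhoff's theorem time averages converge from $\pi$-almost every starting point.
Since $P_1(z,\cdot)$ is absolutely continuous with respect to $\pi$, they converge from every starting point.
\end{proof}

\section{Proof of the Gradient Formula (Theorem \ref{thm:gradient})}

\begin{proof}[Proof of Theorem \ref{thm:gradient}(a)]
We use the cross-derivative argument of \citet{SB17}, applied to the free energy of the joint system:
\begin{equation}
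G(\theta,\beta):=-T\ln\int\exp\Big(-\frac{U+\beta C+\frac12\norm{\theta-\Phi(s)}_\eta^2+\frac12\norm a_\eta^2}{T}\Big)\,ds\,da .
\end{equation}
By dominated convergence, $G$ is smooth on $\G\times[0,\infty)$. We have
\begin{equation}
L_\beta=\frac{G(\theta,\beta)-G(\theta,0)}{\beta},\qquad J=\frac{\partial G}{\partial\beta}(\theta,0).
\end{equation}
Let $u_e$ be the $e$-th coordinate vector of $\R^N$.
By Eq.~\ref{eq:general-coords}, the derivative of $\theta$ with respect to the initial value of $w_e$ is $\Pi u_e$. Therefore
\begin{equation}
\frac{\partial G}{\partial w_e}=\E^\beta\av{\theta-\Phi(s),\Pi u_e}_\eta=\E^\beta\av{w-a,u_e}_\eta=\frac{\E^\beta[w_e]}{\eta_e},
\end{equation}
because $\theta-\Phi(s)=w-a$ belongs to $\G$ and $\E^\beta[a]=0$.
This gives the first identity of Eq.~\ref{eq:gradient}.
The second follows by letting $\beta\to0$, since the mixed derivatives of $G$ commute.
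\end{proof}

For part (b), we prove the form of the fluctuation-dissipation theorem that we need.

\begin{lem}
\label{lem:response}
Suppose that the bracket condition holds. Let $A$ and $g$ be smooth functions of polynomial growth.
Suppose that the functions $H+\varepsilon A$, for $\varepsilon\in[0,1]$, satisfy Eq.~\ref{eq:H-growth} with one constant $K$, after adding a fixed constant.
Let $P^\varepsilon_t$ be the kernel of Eq.~\ref{eq:horizontal} for $H+\varepsilon A$. Then
\begin{equation}
\label{eq:response}
\lim_{\varepsilon\to0}\frac1\varepsilon\int(P_t^\varepsilon g-g)\,d\pi=\frac1T\int A\,(P_tg-g)\,d\pi ,
\end{equation}
and the right-hand side is symmetric in $A$ and $g$.
\end{lem}

\begin{proof}
Let $\pi_\varepsilon$ be the invariant density for $H+\varepsilon A$.
Since $\int(P_t^\varepsilon g-g)\,d\pi_\varepsilon=0$, the expression under the limit equals
\begin{equation}
\int(P_t^\varepsilon g-g)(z)\,\frac{\pi(z)-\pi_\varepsilon(z)}{\varepsilon}\,dz .
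\end{equation}
The second factor converges pointwise to $\big(A-\int A\,d\pi\big)\pi/T$.
By the mean value theorem and Eq.~\ref{eq:H-growth}, it is bounded by a fixed polynomial times a Gaussian.
By Lemma \ref{lem:moments}, the first factor is bounded by a fixed polynomial.
It converges pointwise to $P_tg-g$: the solution of a non-explosive equation with smooth coefficients is continuous in probability in $\varepsilon$, and Lemma \ref{lem:moments} applied to $g^2$ gives uniform integrability.
Dominated convergence and $\int(P_tg-g)\,d\pi=0$ yield Eq.~\ref{eq:response}.
The symmetry follows from detailed balance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gradient}(b)]
Let $H$ be given by Eq.~\ref{eq:H-general} with $\beta=0$.
The nudge replaces $H$ by $H+\beta C$.
So the right-hand side of Eq.~\ref{eq:finite-time} is the limit in Eq.~\ref{eq:response} for $(A,g)=(C,\,w_e/\eta_e)$.

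Now add $\varepsilon u_e$ to the couplings at time $0$, and write their later values as $w+\varepsilon u_e$.
The right-hand side of Eq.~\ref{eq:rule} does not involve $w$. Hence $(s,w)$ keeps the old value of $\theta$ and follows Eq.~\ref{eq:horizontal} with the same $X_i$, for the function
\begin{equation}
U+\tfrac12\norm{w+\varepsilon u_e}^2_\eta=H+\varepsilon\,\frac{w_e}{\eta_e}+\text{constant}.
\end{equation}
So the right derivative of $J_t$ in $\delta_e$ is the limit in Eq.~\ref{eq:response} for $(A,g)=(w_e/\eta_e,\,C)$.
Replacing $A$ by $-A$ shows that the left derivative is the same.
In all these cases Eq.~\ref{eq:H-growth} holds uniformly, by Eq.~\ref{eq:growth} and Eq.~\ref{eq:XXH}.
The symmetry in Lemma \ref{lem:response} gives Eq.~\ref{eq:finite-time}.
\end{proof}

\section{Proof of the Finite-Time Bound (Theorem \ref{thm:speed})}

We keep the notation of the proof of Theorem \ref{thm:hopfield}.
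In this appendix $K$ denotes constants that depend only on $\rho$ and $R$, and that may change from line to line.
The next lemma says that an asymmetric edge must produce entropy, whatever the distribution of the rest of the network.
For a smooth compactly supported function $g$, write
\begin{equation}
\av h:=\int h\,g^2\,d\pi,\qquad I_i:=4\int(X_ig)^2\,d\pi .
\end{equation}

\begin{lem}
\label{lem:hardy}
Under the hypotheses of Theorem \ref{thm:speed}, every edge $e=\{i,j\}$ satisfies
\begin{equation}
\av{\Psi_e}\le KT\big(I_i+I_j+\sigma_e\av1\big).
\end{equation}
\end{lem}

\begin{proof}
Take $i<j$, and write $a=a_e$, $\sigma=\sigma_e\le2$ and $I=I_i+I_j$.
Define the operators
\begin{equation}
Y_ih:=e^{H/T}X_i\big(e^{-H/T}h\big)=X_ih+f_ih/T .
\end{equation}
Integration by parts gives $\av{Y_ih}=-2\int hg\,X_ig\,d\pi$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:ibp}
|\av{Y_ih}|\le\sqrt{I_i\av{h^2}} .
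\end{equation}
By Eq.~\ref{eq:bracket} and $\partial H/\partial a=a/\sigma$,
\begin{equation}
\label{eq:commutator}
[Y_i,Y_j]=\rho'_i\rho'_j\Big(\sigma\frac{\partial}{\partial a}-\frac aT\Big).
\end{equation}

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-R,R]$ and supported in $[-R-1,R+1]$. Set
\begin{equation}
\zeta:=\chi(s_i)\chi(s_j),\qquad \psi:=\zeta^2\tanh a,\qquad
\Gamma:=\frac{\rho'_i\rho'_j\,a\,\psi}{T},\qquad q:=\frac{\zeta^2\tanh^2a}{T}+\sigma .
\end{equation}
On the support of $\zeta$, the product $\rho'_i\rho'_j$ is bounded below.
Also $a\tanh a$ is at least $\tanh^2a$ and at least $\tanh(1)\min(|a|,a^2)$. Hence
\begin{equation}
\label{eq:compare}
\Psi_e\le KT\,\Gamma,\qquad q\le K\Gamma+\sigma .
\end{equation}

\emph{A bound on $Y_i\psi$.}
By Eq.~\ref{eq:Xa}, $|X_ia|+|X_i^2a|\le K\sigma$.
So $|X_i\psi|\le K(\zeta|\tanh a|+\sigma)$ and $|X_i^2\psi|\le K(|\tanh a|+\sigma)$.
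Since $T\le1$ and $\sigma\le 2$, it follows that
\begin{equation}
\label{eq:q}
\psi^2\le\psi^2/T\le q,\qquad (X_i\psi)^2\le Kq,\qquad|\psi\,X_i^2\psi|\le Kq .
\end{equation}
Let $\ell(s_i):=s_i+\beta\,\partial C/\partial s_i$.
Using $X_iW_{ik}=-\eta_{ik}\rho'_i\rho_k$ in Eq.~\ref{eq:neurons}, we find
\begin{equation}
X_if_i=\frac{\rho''(s_i)}{\rho'(s_i)}\big(f_i+\ell(s_i)\big)-(\rho'_i)^2\sum_k\eta_{ik}\rho_k^2-\ell'(s_i).
\end{equation}
Thus $|X_if_i|\le K(1+|f_i|)$ on the support of $\zeta$, with a constant that does not depend on the weights.

Let $u:=Y_i\psi$, so that $f_i\psi/T=u-X_i\psi$. By Eq.~\ref{eq:q},
\begin{align}
|\psi X_iu|&\le|\psi X_i^2\psi|+\frac{|f_i\psi|}{T}\,|X_i\psi|+K\Big(\frac{\psi^2}{T}+\frac{|f_i\psi|}{T}\,|\psi|\Big)\nonumber\\
&\le Kq+K|u|\sqrt q\;\le\;\frac{u^2}4+Kq .
\end{align}
Now $Y_i(\psi u)=u^2+\psi X_iu$. Eq.~\ref{eq:ibp} and $|\psi|\le1$ give
\begin{equation}
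\av{u^2}\le\sqrt{I_i\av{u^2}}+\tfrac14\av{u^2}+K\av q\le I_i+\tfrac12\av{u^2}+K\av q .
\end{equation}
Therefore $\av{(Y_i\psi)^2}\le2I+K\av q$. The same argument gives the same bound for $Y_j\psi$.

\emph{Conclusion.}
Apply Eq.~\ref{eq:commutator} to $\psi$, and then use Eq.~\ref{eq:ibp}:
\begin{equation}
\av\Gamma=\sigma\Big\langle\rho'_i\rho'_j\frac{\partial\psi}{\partial a}\Big\rangle-\av{Y_iY_j\psi}+\av{Y_jY_i\psi}
\le K\sigma\av1+2\sqrt{I\,(2I+K\av q)} .
\end{equation}
By Eq.~\ref{eq:compare} and Young's inequality, the right-hand side is at most $\frac12\av\Gamma+K(I+\sigma\av1)$.
Hence $\av\Gamma\le K(I+\sigma\av1)$, and the first inequality of Eq.~\ref{eq:compare} concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:speed}]
We first check that the smooth compactly supported functions form a core for the generator of $P_t$ in $L^2(\pi)$.
Let $g\in L^2(\pi)$ be orthogonal to their image under $1-\cL$.
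Then $\cL g=g$ in the sense of distributions, so $g$ is smooth.
The $X_i$ have bounded coefficients. There are therefore smooth compactly supported cutoffs $\chi_k\uparrow1$ such that $X_i\chi_k\to0$ uniformly.
Integration by parts gives
\begin{equation}
\int\chi_k^2g^2\,d\pi=\int\chi_k^2\,g\,\cL g\,d\pi=T\sum_i\int\Big(g^2(X_i\chi_k)^2-\big(X_i(\chi_kg)\big)^2\Big)d\pi .
\end{equation}
The upper limit of the right-hand side is at most $0$. So $g=0$, which proves the claim.
The Dirichlet form of $P_t$ is thus the closure of $T\sum_i\int(X_ig)^2d\pi$.
By Fatou's lemma, Lemma \ref{lem:hardy} extends to every $g$ in its domain.

Suppose first that the initial density $h$ with respect to $\pi$ is bounded above and below by positive constants.
The density at time $r$ is $P_rh$.
The entropy dissipation identity for symmetric diffusions \citep[Section 5.2]{BGL14} reads
\begin{equation}
-\frac{dD_r}{dr}=T\sum_i\int\frac{(X_iP_rh)^2}{P_rh}\,d\pi=T\sum_iI_i,
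\end{equation}
where the $I_i$ are computed for $g=\sqrt{P_rh}$.
For this $g$ we have $\av{\Psi_e}=\E[\Psi_e(r)]$ and $\av1=1$.
Sum Lemma \ref{lem:hardy} over the edges. Each $I_i$ appears at most $d$ times. Integrating in time gives
\begin{equation}
\label{eq:integrated}
\int_0^t\sum_e\E[\Psi_e(r)]\,dr+Kd\,D_t\le Kd\,D_0+KtT\sum_e\sigma_e .
\end{equation}

For a general $h$ with $D_0<\infty$, apply Eq.~\ref{eq:integrated} to the density proportional to $\min(h,k)+1/k$, and let $k\to\infty$.
The initial entropies converge to $D_0$ by dominated convergence.
The laws converge in total variation at every time, and the left-hand side of Eq.~\ref{eq:integrated} is lower semicontinuous for this convergence.
So Eq.~\ref{eq:integrated} holds for $h$, which is Eq.~\ref{eq:speed}.
\end{proof}

\end{document}
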